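# Explicit anytime codes with the optimal delay exponent at high rates: semi-orthogonality without infinite bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahai's semi-orthogonal code is explicit and has the best possible error exponent with delay at high rates, but it needs infinite bandwidth. This paper gives deterministic, polynomial-time sequential encoders, without feedback, for discrete memoryless channels (DMCs) and for the finite-bandwidth AWGN channel. Under maximum-likelihood (ML) decoding they achieve every delay exponent below the random-coding exponent in two settings.

For *every* data stream, this holds on an interval of rates ending at capacity. For the AWGN channel at sufficiently low SNR, the interval extends down to the critical rate. For *independent fair* data bits, it holds from half of capacity upward on every DMC, and from the critical rate upward on binary-input symmetric DMCs and on the AWGN channel at every SNR. Above the critical rate, no code has a better exponent. Each encoder contains one finite table, which depends on the target exponent but not on time or delay.

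## I. Introduction

The best known sequential codes for noisy channels come from random coding, which specifies a code by infinitely many coin tosses. The infinite-bandwidth AWGN channel is an exception. There, Sahai [1] sends one pulse per bit, in a position that records all the data so far. Two streams that have differed once are orthogonal ever after, and this gives the optimal delay exponent at high rates. The price is that the bandwidth doubles with every bit.

This paper shows that explicitness and optimality can be had together on ordinary channels.

### A. Model and review of exponents

Rates are in nats per channel use. Bit $B_i$ reaches the encoder at time $i\tau$, where $\tau=(\ln 2)/R$. The encoder is causal and there is no feedback.

The channel $W$ has capacity $C>0$. It is either a DMC or the real AWGN channel with unit noise variance and SNR $A$. In the AWGN case the power constraint is hard: for every stream, any $\Delta$ consecutive inputs have energy at most $A\Delta+K_0$, where $K_0$ is a constant of the code. Large bandwidth corresponds to small $A$.

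Let $\hat B_i(\Delta)$ be the estimate of $B_i$ at time $i\tau+\Delta$. A code has *delay exponent* $\alpha$ if, for some $K$,
$$\Pr(\hat B_i(\Delta)\ne B_i)\le Ke^{-\alpha\Delta}\qquad\text{for all } i\ge1,\ \Delta\ge0. \tag{1}$$
We may require (1) *for every stream*, as in [1] and in control applications [8]. We may instead require it *for fair bits*, averaging over independent uniform data as in [6].

A code is *explicit* if one deterministic program, containing a finite table of channel words, produces the input at time $t$ in time polynomial in $t$. The table plays the role of the fixed inner code in a concatenated code. We say that *explicit codes attain* $E$ if, for every $\alpha<E$, some explicit code has delay exponent $\alpha$ under ML decoding.

For a DMC, the random-coding exponent [2] is
$$E_r(R)=\max_{0\le\rho\le1}\max_P\,[E_0(\rho,P)-\rho R],\qquad E_0(\rho,P)=-\ln\sum_y\Big(\sum_aP(a)W(y|a)^{1/(1+\rho)}\Big)^{1+\rho}.$$
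Given $0<R<C$, fix a maximizing pair $(\rho,P)$. Then $\rho>0$, and we put
$$s=\frac1{1+\rho},\qquad \gamma=\frac{E_r(R)}\rho .$$
From the critical rate $R_{cr}$ upward, $E_r$ equals the sphere-packing exponent.

For the AWGN channel we consider $R_{cr}\le R<C$. On this range, Shannon's exponent [3] is $E_r(R)=\rho\gamma$, where $\rho\in(0,1]$ and $c\in(0,1)$ satisfy
$$A=\frac{(1+\rho)^2c}{(1-c)(1+\rho c)},\qquad R=-\frac12\ln(1-c),\qquad \gamma=\frac12\Big[\frac{(1+\rho)c}{1+\rho c}-\frac{\ln(1+\rho c)}\rho\Big]. \tag{2}$$
The value $\rho=1$ gives $R_{cr}$, and $\rho\to0$ gives $C$. Since $\ln(1+x)\ge x/(1+x)$,
$$\gamma\le\rho c/2\le R. \tag{3}$$

### B. Non-block codes, random and explicit

Random tree codes achieve $E_r(R)$ with delay [4]. Without feedback, the sphere-packing exponent is an upper bound [5], [6], [7]. Random time-invariant linear codes are also anytime reliable [10].

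Work on explicit codes has concentrated on Schulman's distance criterion [9]. After the progress in [11], Dittmer and Ostrovsky [12] and Wang [13] recently constructed tree codes with constant rate and constant distance. Distance does not by itself give the right exponent. The usual analysis of concatenation loses part of the exponent even with an outer code on the Singleton bound [14]. Thommesen [15] recovered the loss for block codes, but by randomizing the inner codes. To our knowledge, no explicit sequential code has been shown to attain the optimal exponent on the binary symmetric channel or on a finite-bandwidth AWGN channel.

Theorems 3.1 and 3.2 show that explicit codes attain $E_r(R)$ on the following ranges.

| Channel | Every stream | Fair bits |
|---|---|---|
| Any DMC | $R_1<R<C$ | $C/2\le R<C$ |
| Binary-input symmetric DMC | $R_1<R<C$ | $R_{cr}\le R<C$ |
| AWGN, any $A$ | $R_1<R<C$ | $R_{cr}\le R<C$ |
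| AWGN, $A\le A_0$ | $R_{cr}\le R<C$ | $R_{cr}\le R<C$ |

Here $R_1<C$ depends on the channel, and $A_0>0$ is an absolute constant.

## II. The code

### A. Motivation: a codebook for each history

In the code of [1], the past selects a pair of sub-slots and the new bit selects one of the two. So each history owns a codebook, and different codebooks are orthogonal.

We make two changes. The history is replaced by a label of bounded length. Orthogonality is replaced by a bound on the total overlap between codebooks. The label is determined by the past, so it does not increase the number of false paths, and its length need not be charged to the rate.

### B. Labels of bounded length

A *labeling with overhead* $\eta$ is an $\mathbb F_2$-linear map from streams $m_1,m_2,\dots$ of $k$-bit symbols to streams $h_1,h_2,\dots$ of symbols of at most $\eta k$ bits. The label $h_u$ must be computable from $m_1,\dots,m_{u-1}$ in time polynomial in $u$.

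The labeling has *distance* $\delta$ if the following holds for every $\ell\ge1$. Whenever two streams first differ at $v$, their pairs $(m_u,h_u)$ differ for at least $\delta\ell$ of the times $u\in[v,v+\ell)$.

**Lemma 2.1.**

(a) *For every $\varepsilon\in(0,1)$ there is an $\eta<\infty$ such that, for all large $k$, some labeling with overhead $\eta$ has this property: if two streams first differ at $v$, their labels agree at no more than $\varepsilon\ell$ times in $(v,v+\ell)$, for every $\ell$. In particular, it has distance $1-\varepsilon$.*

(b) *For every $\eta>0$ there is a $\delta>0$ such that, for all large $k$, some labeling has overhead $\eta$ and distance $\delta$.*

Labelings are tree codes, and the first explicit asymptotically good ones are due to [12], [13]. We claim no priority for the lemma. A proof is included because we need both extremes of the tradeoff between overhead and distance. The use of block codes at all dyadic scales goes back to [16], random Toeplitz codes to [9], and exhaustive search at logarithmic depth is standard.

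*Proof:* By linearity, it suffices to study the difference of the two streams. Fix $\varepsilon\in(0,1)$ and a sparsity level $\theta\in(0,1]$.

Call a construction *cheap* if, for all large $k$, its ratio of output to input symbol size has a bound that depends only on $(\varepsilon,\theta)$ and tends to $0$ as $\theta\to0$.

*Step 1: block maps.* There are cheap, polynomial-time linear maps $G_\theta$ from $L$ symbols to $L$ symbols, for every $L$, with the following property. A nonzero word with at most $\theta L$ nonzero symbols is sent to a word with at most $\varepsilon L$ zero symbols.

To obtain $G_\theta$ for small $\theta$, take the syndrome in an explicit binary linear code of relative distance greater than $\theta$. Its redundancy can be made to tend to $0$ with $\theta$ [17]. For other $\theta$, keep the word itself. Encode the result with a constant-rate, constant-alphabet linear code of relative distance $1-\varepsilon/2$ [18], and divide the output into $L$ nearly equal groups. Padding and shortening give all lengths.

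*Step 2: a code on frames.* Fix a horizon $N$, a power of two. Cut time into *frames* of $D=1+\log_2N$ symbols. We build a cheap map $\Gamma_\theta$ in which each output frame depends only on earlier input frames, and which has two properties.

- Suppose the first nonzero input frame is $w$, and at most $\theta\ell$ frames of $[w,w+\ell)$ are nonzero. Then at most $1+5\varepsilon\ell$ output frames of that interval are zero.
- A nonzero output frame has at most $\varepsilon D$ zero symbols.

Put $M=\lceil4/\varepsilon\rceil$ and $\theta'=\min(1,M\theta/\varepsilon)$. Choose an integer $\lambda$ with $M\sum_{r\ge1}(r+1)2^{-\lambda r}\le\varepsilon$.

For $1\le i\le D$, let *row* $x_i$ be the sequence of $i$th symbols of the frames. For $0\le j<D$, define a map $S_j$ on rows as follows. Cut the row into windows of length $2^j$ and apply $G_{\theta'}$ to each window. During window $b$, output in parallel the images of windows $b-M,\dots,b-2$. For $j=0$, use windows $b-M,\dots,b$ instead. For $j\ge1$, the output therefore stays zero for $2^j$ frames after the first nonzero entry of the row.

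Form the sequences
$$y_p=\sum_{\lambda i+j=p}S_jx_i,\qquad 1\le p\le(\lambda+1)D.$$
In each frame, group the entries of the $y_p$ into $D$ symbols, apply $G_1$, and send the result in the next frame. This defines $\Gamma_\theta$. It is cheap and has the second property.

For the first property, let $\sigma_i$ be the first frame in which one of the rows $x_i,\dots,x_D$ is nonzero, capped at $w+\ell$. Put $\sigma_{D+1}=w+\ell$. The *gaps* $[\sigma_i,\sigma_{i+1})$, of lengths $g_i$, partition $[w,w+\ell)$.

If gap $i$ is nonempty, row $i$ starts at $\sigma_i$ and all higher rows are zero before $\sigma_{i+1}$. Let $j\ge0$ be least with $g_i\le M2^j$, and note that $2^j\le g_i$. We discard two kinds of nonempty gap.

- Gap $i$ is *crowded* if $\sigma_{i+1}-\sigma_{i-r}>2^{\lambda r}g_i/M$ for some $1\le r<i$. The total length of crowded gaps is at most
$$\sum_{r\ge1}M2^{-\lambda r}\sum_{i>r}(g_{i-r}+\dots+g_i)\le\varepsilon\ell.$$
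- Gap $i$ is *dense* if row $i$ has more than $\theta'2^j$ nonzero entries in the length-$2^j$ window containing $\sigma_i$. This requires $\theta'<1$. Those entries lie in the gap, so the gap has more than $\theta'g_i/M$ nonzero frames. The total length of dense gaps is at most $M\theta\ell/\theta'=\varepsilon\ell$.

On any other gap, $y_{\lambda i+j}=S_jx_i$. Indeed, the higher rows have not started. Row $i-r$ enters through $S_{j+\lambda r}$, whose output is zero up to frame $\sigma_{i-r}+2^{j+\lambda r}\ge\sigma_{i+1}$.

Since the gap is not dense, Step 1 applies to the first nonzero window of $x_i$. If $j=0$, then $S_jx_i$ has no zeros in the gap. If $j\ge1$, it has at most $(2+\varepsilon M)2^j\le3\varepsilon g_i$ zeros there. Summing over gaps, and allowing for the delay of one frame, proves the first property.

*Step 3: a finite horizon.* We build a cheap, strictly causal map $T_N$ with this property:

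$(*)$ If the input starts at $v$ and has at most $\theta\ell$ nonzero symbols in $[v,v+\ell)\subseteq[1,N]$, then the output has at most $26\varepsilon\ell$ zeros in $(v,v+\ell)$.

The output has three components.

The first handles $\ell\le\ell_0=\lceil D/\varepsilon\rceil$. It is $\sum_{i=1}^{\ell_0}F_im_{u-i}$, where the $F_i$ are binary $k'\times k$ matrices and $k'=\lceil(\theta k+4)/\varepsilon\rceil$. For random matrices and a fixed input, the outputs in $(v,v+\ell)$ are independent and uniform. The probability that some admissible input of length $\ell$ gives more than $\varepsilon\ell$ zeros is at most
$$2^{\ell+\theta k\ell}\,2^{\ell-\varepsilon k'\ell}\le4^{-\ell}.$$
These bounds sum to less than one. Exhaustive search therefore finds suitable matrices in time $2^{O(\ell_0)}=N^{O(1)}$.

The second component is $\Gamma_{\theta_1}$ applied to the input, with $\theta_1=\min(1,\sqrt\theta/\varepsilon)$. The third applies $G_{\sqrt\theta}$ to each frame and then applies $\Gamma_1$. All three components are cheap.

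Let $\ell>\ell_0$, and let $w$ be the frame containing $v$. Let $w,\dots,w+\bar\ell-1$ be the frames from $w$ onward that end before $v+\ell$, so $\bar\ell D\le2\ell$. Call a frame *heavy* if it has more than $\sqrt\theta D$ nonzero symbols. At most $\sqrt\theta\,\ell/D$ of our frames are heavy.

Let $w'$ be the first of our frames that is nonzero and not heavy, or $w+\bar\ell$ if there is none. On $[w',w+\bar\ell)$, the third component has at most $1+5\varepsilon\bar\ell$ zero frames. On $[w,w')$, every nonzero frame is heavy. So either $w'-w<\varepsilon\ell/D$, or the second component has at most $1+5\varepsilon\bar\ell$ zero frames there. Including the final partial frame, the number of zero outputs is at most
$$D(2+10\varepsilon\bar\ell)+\varepsilon\ell+\varepsilon D\bar\ell+D\le26\varepsilon\ell.$$
This proves $(*)$. Rescale $\varepsilon$ so that $(*)$ holds with $\varepsilon\ell$ in place of $26\varepsilon\ell$.

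*Step 4: the infinite horizon.* At each time $u$ in the *epoch* $(N/2,N]$, let $h_u$ be the $u$th output of $T_N$, run on the stream from time $1$.

For (a), take $\theta=1$. An epoch meeting $[v,v+\ell)$ contributes at most $\varepsilon\min(\ell,N-v+1)$ zeros after $v$. The number $N-v+1$ at least doubles from one epoch to the next, so the total is at most $3\varepsilon\ell$. Rescale $\varepsilon$ once more.

For (b), take $\varepsilon=1/6$, and take $\theta$ small enough to give overhead $\eta$. One of the last two epochs meeting $[v,v+\ell)$ contains at least $\ell/3$ of its points. Either the input has at least $\theta\ell/3$ nonzero symbols in the interval, or $(*)$ applies to the interval truncated at the end of that epoch. In the latter case, $(m_u,h_u)\ne0$ at least $\ell/3-\ell/6$ times. So $\delta=\min(\theta/3,1/6)$ works. $\square$

### C. Encoder and decoder

Group the bits into blocks $m_1,m_2,\dots$ of $k$ bits. Put $Q=2^k$ and $n=\lfloor k\tau\rfloor$, so that $\ln Q=nR+O(1)$. When block $u$ is complete, the encoder uses the next $n$ channel uses to send
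$$x_u=\phi(m_u,h_u),$$
where $\phi$ is a fixed table. Any spare channel use carries a fixed letter. For the AWGN channel that letter is $0$ and every table entry has energy $nA$, so the power constraint holds.

After $t$ blocks, the decoder finds a most likely sequence $m_1,\dots,m_t$ and reads off its bits.

The integer $k$ is a large constant. Terms written $o(n)$ refer to the choice of this constant and are uniform in time and delay.

## III. Analysis of the probability of error with delay

### A. A substitute for orthogonality

Write $W(y|x)$ also for the channel law on words. Consider a set of words and a function $\psi(y)$ that is positive on every output they can produce. Suppose that
$$\beta=\int W(y|x)^s\psi(y)^\rho\,dy$$
is finite and the same for all words $x$ in the set. Integrals are sums for a DMC. Define the symmetric *overlap* $\kappa=\min(1,\kappa_0)$, where
$$\kappa_0(x,x')=\beta^{(1-\rho)/\rho}\int W(y|x)^sW(y|x')^s\psi(y)^{\rho-1}\,dy.$$

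The next lemma is a truncated form of the Duman–Salehi variation of Gallager's bound (see [19]).

**Lemma 3.1.** *Suppose $x_1,\dots,x_d$ is sent, and let $\mathcal F$ be a finite family of competing sequences of words. The probability that some competitor is at least as likely as the sent sequence is at most*
$$2^d\Big(\sum_{x'\in\mathcal F}\prod_{u=1}^d\kappa(x_u,x'_u)\Big)^\rho.$$

*Proof:* Consider one block, in which $x$ is sent. Put
$$\Lambda(x')=\big(W(Y|x')/W(Y|x)\big)^s,\qquad U=\psi(Y)/W(Y|x)^s.$$
For weights $w(x')\ge0$, Hölder's inequality and the identity $1-s\rho=s$ give
$$\mathbb E\Big(\sum w\Lambda\Big)^\rho\le\Big(\sum w\,\mathbb E[\Lambda U^{\rho-1}]\Big)^\rho(\mathbb EU^\rho)^{1-\rho}=\Big(\sum w\kappa_0\Big)^\rho.$$
Since $\mathbb E\Lambda\le1$, Jensen's inequality also bounds the left side by $(\sum w)^\rho$. Use the first bound for words with $\kappa_0\le1$ and the second for the rest. By subadditivity of the $\rho$th power,
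$$\mathbb E\Big(\sum w\Lambda\Big)^\rho\le2\Big(\sum w\kappa\Big)^\rho. \tag{4}$$

The probability in the lemma is at most $\mathbb E(\sum_{\mathcal F}\prod_u\Lambda_u)^\rho$. The output blocks are independent, so (4) can be applied to one block at a time, with all other factors placed in the weights. $\square$

**Lemma 3.2.** *For both kinds of channel, one can choose $\psi$ and a law $P_n$ on admissible words so that*
$$\bar\kappa:=\sup_{x\in\operatorname{supp}P_n}\mathbb E_{X'\sim P_n}\,\kappa(x,X')\le e^{-n(R+\gamma)+o(n)}.$$

*Proof: DMC.* Put
$$f(y)=\sum_aP(a)W(y|a)^s,\quad g=e^{-E_0(\rho,P)},\quad q(y)=\frac{f(y)^{1+\rho}}g,\quad V(y|a)=\frac{W(y|a)^sf(y)^\rho}g.$$
The optimality condition for $P$ [2, Theorem 5.6.5] says that $\sum_yV(y|a)=1$ whenever $P(a)>0$. So $V$ is a channel on the support of $P$, with output law $q$.

Take $\psi(y)=\prod_if(y_i)$. Then $\beta=g^n$, and
$$\kappa_0(x,x')=e^{-n(R+\gamma)}\prod_{i=1}^n\omega(x_i,x_i'),\qquad \omega(a,a')=\sum_{y:\,q(y)>0}\frac{V(y|a)V(y|a')}{q(y)}. \tag{5}$$
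Here $\sum_{a'}P(a')\omega(a,a')=1$ whenever $P(a)>0$. Let $P_n$ be $P^n$ conditioned on the empirical distribution lying within $n^{-1/3}$ of $P$. This event has probability tending to one, and the bound follows.

*AWGN.* Let $P_n$ be uniform on the sphere $|x|^2=nA$. Put
$$p=\frac1{1+\rho c},\qquad \psi(y)=e^{-sp(1-c)|y|^2/2},\qquad z=\frac{\langle x,x'\rangle}{nA}.$$
Completing the square and using (2) gives
$$\beta=(2\pi)^{n(1-s)/2}p^{-n/2}e^{-n\rho cp/2},$$
$$\int W(y|x)^sW(y|x')^s\psi^{\rho-1}dy=(2\pi)^{n(1/2-s)}\big(p(1+c)\big)^{-n/2}\exp\Big\{n\Big[\frac{c(z-c)}{1-c^2}-\rho cp\Big]\Big\}.$$

Let $J(z)=-\frac12\ln(1-z^2)$, with $J=\infty$ for $|z|\ge1$. Let $J_c(z)=J(c)+J'(c)(z-c)$ be its tangent at $c$. The two formulas combine to
$$\kappa_0(x,x')=e^{-n(R+\gamma)}e^{nJ_c(z)}. \tag{6}$$
For uniform $X'$, the density of $z$ is at most $\sqrt n\,e^{-(n-3)J(z)}$. Convexity gives $J_c\le J$, and the bound follows. $\square$

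We will also use the following tail bound. If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^S\le e^{2\mathbb ES}$, and so
$$\Pr(S>2\mathbb ES+n^2)\le e^{-n^2}. \tag{7}$$

For $j\le t$, put $d=t-j+1$. Let $\mathcal E_{j,t}$ be the event that, after $t$ blocks, some sequence first differing from the truth at block $j$ is at least as likely as the truth. By Lemma 3.1, for a given true stream,
$$\Pr(\mathcal E_{j,t})\le2^d\,\Sigma^\rho,\qquad \Sigma=\sum_{m'}\prod_{u=j}^t\kappa(x_u,x_u'), \tag{8}$$
where $m'$ ranges over those sequences.

### B. Suffix errors for fair bits

Here the labels are much longer than the data. The codebooks are then so numerous that some of them may share words. What can be arranged is that every two codebooks have small overlap on average. Large families of nearly disjoint codebooks appear in identification [20], and uniform data stand in for code randomness in [21].

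**Lemma 3.3.** *Fix $\varepsilon\in(0,1)$. For all large $k$, there is an explicit code such that, for fair bits,*
$$\Pr(\mathcal E_{j,t})\le Q^2\exp\big\{-d\,[\,n\rho(\min(\gamma,R)-2\varepsilon R)-o(n)\,]\big\}.$$

*Proof:* Use the labeling of Lemma 2.1(a). We first find a table such that, for all $h\ne h'$,
$$\frac1Q\sum_{m,m'}\kappa\big(\phi(m,h),\phi(m',h')\big)\le\mu:=2Q\bar\kappa+\frac{2n^4}Q. \tag{9}$$

Draw the entries independently from $P_n$. For fixed $h\ne h'$, let $c_{m'}=\sum_m\kappa(\phi(m,h),\phi(m',h'))$. Since $Q\bar\kappa\le1$ for large $n$, (7) gives $c_{m'}\le2n^2$ except with probability $e^{-n^2}$.

Given codebook $h$, the variables $\min(c_{m'},2n^2)/(2n^2)$ are independent, and their sum has mean at most $Q^2\bar\kappa/(2n^2)$. A second use of (7) gives (9). Only $e^{O(n)}$ events are involved, so some table satisfies (9) for all pairs. Note that
$$Q^{-1}\le\mu\le e^{-n\min(\gamma,R)+o(n)}.$$

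Let $\tilde\Sigma$ be the sum $\Sigma$ with an extra factor $\mu/Q$ at each time where $h_u=h'_u$. Both labels at time $u$ are determined by earlier blocks, and $m_u$ is uniform given those blocks. So averaging the $u$th factor over $m_u$ and summing it over $m'_u$ gives at most $\mu$. For unequal labels this is (9), and for equal labels it follows from $\kappa\le1$. Working backward from $u=t$ gives $\mathbb E\tilde\Sigma\le\mu^d$.

Each competitor has at most $1+\varepsilon d$ label agreements, and $Q/\mu\le Q^2$. Hence $\mathbb E\Sigma\le Q^{2+2\varepsilon d}\mu^d$. Now use (8) and Jensen's inequality. $\square$

### C. Suffix errors for an arbitrary stream

Without averaging over the data, the table entries must be well separated. This limits the overhead, and therefore the distance. A false path can then coincide with the true one for long stretches, during which it pays nothing.

The key observation is that false paths which share such a stretch also coincide with *each other* on it. The distance property then forbids them to branch shortly before the stretch. The lost branching pays for the stretch.

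For $0<H\le R$, define
$$T(H)=\liminf_{n\to\infty}-\frac1n\ln\sup_{x\in\operatorname{supp}P_n}P_n\{x':\kappa(x,x')>e^{-n(\gamma+H)}\}.$$

**Lemma 3.4.** *Suppose that labelings with overhead $\eta$ and distance $\delta>0$ exist for all large $k$. Suppose also that some $H\in(0,R]$ satisfies*
$$T(H)>(1+\eta)R+H,\qquad \delta H\ge2(1-\delta)\gamma. \tag{10}$$
*Then, for all large $k$, there is an explicit code such that, for every stream,*
$$\Pr(\mathcal E_{j,t})\le\exp\{-d\,[\,n\rho\gamma-o(n)\,]\}.$$

*Proof:* Call the first $k_1=\lfloor kH/R\rfloor$ bits of a block its *head*. Append the head of $m_{u-1}$ to the label $h_u$, taking $m_0=0$. The distance is still at least $\delta$.

*The table.* A *cell* is the set of table entries with a given label and a given head of the current block. Each cell has $Q'=Q2^{-k_1}$ entries. If there are $N_c$ cells, then
$$N_cQ'\le e^{n[(1+\eta)R+H]+O(1)}.$$

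Put $\nu_0=e^{-n(\gamma+H)}$. Draw $2N_c$ groups of $2Q'$ words, all independently from $P_n$. Call a word *bad* if its overlap with another drawn word exceeds $\nu_0$. By the first condition in (10), a given word is bad with probability tending to zero. So, with probability tending to one, at most a quarter of the words are bad. In that case at least $N_c$ groups contain $Q'$ good words each.

Apply (7) to the variables $\min(\kappa,\nu_0)/\nu_0$. With probability tending to one, for every drawn word and every group, the sum of $\min(\kappa,\nu_0)$ over the other words of the group is at most
$$\nu:=4Q'\bar\kappa+n^2\nu_0\le e^{-n(\gamma+H)+o(n)}.$$
Fill each cell with good words from its own group. In the resulting table, *each entry has total overlap at most $\nu$ with the other entries of any one cell.*

*The sum over paths.* Fix the true stream. For $Z\subseteq[j,t]$, let $\mathcal F_Z$ consist of the competitors for which $(m'_u,h'_u)=(m_u,h_u)$ exactly at the times $u\in Z$. Assume that $\mathcal F_Z$ is nonempty.

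Call $v\in[j,t]$ *frozen* if some interval $[v,v+\ell)\subseteq[j,t]$ has fewer than $\delta\ell$ points outside $Z$. Every point of $Z$ is frozen. The distance property gives two further facts.

- The time $j$ is not frozen. To see this, compare a member of $\mathcal F_Z$ with the true stream.
- Two members of $\mathcal F_Z$ cannot first differ at a frozen time, because they agree with each other on $Z$.

Fix the part before $v$ of a member of $\mathcal F_Z$. This determines $h'_v$. Sum $\kappa(x_v,x'_v)$ over the values of $m'_v$ that can be continued within $\mathcal F_Z$. There are three cases.

1. If $v\in Z$, there is only one value, and the sum is at most $1$.
2. If $v\notin Z$, and either $v$ is frozen or $v+1\in Z$, the sum is at most $\nu$. When $v$ is frozen, there is only one value. When $v+1\in Z$, the head of $m'_v$ equals that of $m_v$. Either way, only one cell is involved.
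3. Otherwise, the sum is at most $2^{k_1}\nu\le e^{-n\gamma+o(n)}$.

These bounds depend only on $v$ and $Z$. Their product therefore bounds the contribution of $\mathcal F_Z$ to $\Sigma$.

Cut $[j,t]$ just before each time that is not frozen. A segment of length one contributes at most $e^{-n\gamma+o(n)}$.

Consider a segment of length $\ell\ge2$ with $b$ points outside $Z$. Its first point is not frozen, so $b\ge\delta\ell$. If $b=1$, the first point is followed by a point of $Z$ and falls under case 2. If $b\ge2$, the other $b-1$ points outside $Z$ are frozen and fall under case 2. So at least $b/2$ points fall under case 2. The exponent of the segment is thus at least $n(b\gamma+bH/2)-\ell\,o(n)$. By the second condition in (10),
$$b(\gamma+H/2)\ge\delta\ell(\gamma+H/2)\ge\ell\gamma.$$

Multiply over the segments and sum over the $2^d$ sets $Z$. This gives $\Sigma\le e^{-d[n\gamma-o(n)]}$, and (8) completes the proof. $\square$

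### D. The uncertain prefix and the range of rates

If the estimate of a bit in block $u\le t$ is wrong, then $\mathcal E_{j,t}$ occurs for some $j\le u$. As in [1], a bound $\Pr(\mathcal E_{j,t})\le K_1e^{-\alpha'nd}$ with $\alpha'>0$ sums geometrically over $j$. At delay $\Delta$ we have $t-u+1\ge\Delta/(n+1)-2$. So (1) holds with $\alpha=\alpha'n/(n+1)$, after enlarging $K$ to cover bits whose block has not yet been received.

Taking $\varepsilon$ small and $k$ large, we conclude:

- For fair bits, explicit codes attain $\rho\min(\gamma,R)$.
- For every stream, explicit codes attain $\rho\gamma=E_r(R)$ whenever (10) can be met.

**Theorem 3.1 (fair bits).** *For independent fair data bits, explicit codes attain $E_r(R)$ in each of the following cases:*

1. *any DMC, with $C/2\le R<C$;*
2. *a binary-input output-symmetric DMC, with $R_{cr}\le R<C$;*
3. *the AWGN channel at any SNR, with $R_{cr}\le R<C$.*

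*Proof:* We must show that $\gamma\le R$.

In case 1, $R+\gamma=E_0(\rho,P)/\rho\le I(P,W)\le C\le2R$. Case 3 is (3).

For case 2, let $(X,Y)$ have law $P(a)V(y|a)$, and put $L=V(Y|X)/q(Y)$. For any DMC, substitution and differentiation give
$$R+\gamma=\frac1\rho\ln\mathbb EL^\rho,\qquad \frac{\partial E_0}{\partial\rho}=\mathbb E\ln L=I(P,V). \tag{11}$$
In the symmetric case we may take $P$ uniform. Then $V(y|a)/q(y)=1\pm\xi(y)$ for the two inputs, with $|\xi|\le1$. Jensen's inequality gives
$$R+\gamma\le\ln\mathbb EL=\ln(1+\mathbb E_q\xi^2)\le\mathbb E_q\xi^2.$$
For $R\ge R_{cr}$ we have $R=\partial E_0/\partial\rho$, so
$$2R=\mathbb E_q\big[(1+\xi)\ln(1+\xi)+(1-\xi)\ln(1-\xi)\big]\ge\mathbb E_q\xi^2.$$
Hence $R+\gamma\le2R$. $\square$

**Theorem 3.2 (every stream).**

1. *For every DMC with $C>0$, and for the AWGN channel at every SNR, there is an $R_1<C$ such that explicit codes attain $E_r(R)$ for every stream whenever $R_1<R<C$.*
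2. *There is an absolute constant $A_0>0$ such that, on the AWGN channel with $A\le A_0$, explicit codes attain $E_r(R)$ for every stream whenever $R_{cr}\le R<C$.*

*Proof: AWGN.* Define $z_H$ by $J_c(z_H)=R-H$. Explicitly,
$$z_H=c+\frac{1-c^2}c\Big(\frac12\ln(1+c)-H\Big).$$
By (6) and the density bound for $z$, we have $T(H)\ge J(z_H)$ whenever $z_H>0$.

For part 2, use Lemma 2.1(a) with $\varepsilon=1/5$. This fixes $\delta=4/5$ and an absolute constant $\eta$. Take $H=R/2$. The second condition in (10) then reads $R\ge\gamma$, which is (3).

As $A\to0$, uniformly over the range of rates, we have $c\to0$, $R\to0$ and $z_H\to1/4$. So $J(z_H)$ stays bounded away from zero while $(1+\eta)R+H\to0$. The first condition therefore holds for all $A\le A_0$.

For part 1, note that $z_0>c$. Strict convexity gives $J(z_0)>J_c(z_0)=R$, and this holds also at the endpoint $R=C$. By continuity, we can fix $H,\eta>0$ so that the first condition in (10) holds for all $R$ near $C$. Lemma 2.1(b) then fixes $\delta>0$. As $R\to C$, (2) forces $\rho\to0$, and so $\gamma\to0$ by (3). Hence the second condition also holds near $C$.

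*DMC.* By (5), an overlap above $e^{-n(\gamma+H)}$ requires $\prod_i\omega(x_i,x'_i)>e^{n(R-H)}$. Markov's inequality gives, for $r\ge1$,
$$T(H)\ge r(R-H)-\Phi(r),\qquad \Phi(r)=\sum_aP(a)\ln\sum_{a'}P(a')\omega(a,a')^r. \tag{12}$$

Suppose the conclusion fails at a sequence of rates increasing to $C$. Along this sequence $R+\gamma\le I(P,W)\le C$, so $\gamma\to0$. Pass to a subsequence on which $(\rho,P)$ converges.

The limiting $P$ achieves capacity. It therefore gives positive probability to every output that any input can produce [2, Section 4.5]. Consequently $V$, $\omega$ and $\Phi(r)$ converge as well, with $V=W$ if the limiting $\rho$ is $0$. From now on these symbols denote the limits. By (11) and Jensen's inequality, $I(P,V)\le C$.

Let $(X,Y)$ have law $PV$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. The pair $(X,X')$ has law $P(a)P(a')\omega(a,a')$. Hence
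$$\Phi(1)=0,\qquad \Phi'(1)=I(X;X')\le I(X;Y)\le C.$$

Suppose first that $I(X;X')<C$. Then $rC-\Phi(r)>C$ for some $r>1$. Choose small $H,\eta>0$ with
$$r(C-H)-\Phi(r)>(1+\eta)C+H,$$
and take $\delta$ from Lemma 2.1(b). By (12) and $\gamma\to0$, both conditions in (10) hold far enough along the subsequence. This is a contradiction.

Otherwise $I(X;X')=I(X;Y)=C$, and so $I(X;Y|X')=0$. Any two outputs reachable from a common input in the support of $P$ then give the same posterior for $X$. It follows that the rows of $V$ on this support are pairwise either equal or disjointly supported. Since $I(X;Y)=C$, there are at least $e^C$ distinct rows.

The rows of $W$ have the same supports as those of $V$. So $W$ has at least $e^C$ inputs that are never confused, and a finite table sends each block without error at any $R<C$. This is again a contradiction. $\square$

## IV. Upper bound on the exponent with delay

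For a DMC without feedback and with fair bits, no delay exponent exceeds the sphere-packing exponent [7]. For completeness, here is the corresponding statement for the finite-bandwidth AWGN channel. The argument is Pinsker's [5], in the form given in [1] and [6].

**Lemma 4.1.** *On the AWGN channel with the hard power constraint and $R_{cr}\le R<C$, every code satisfying (1) for fair bits has $\alpha\le E_r(R)$.*

*Proof:* Give the decoder of $B_i$ the true bits $B_1^{i-1}$. The outputs before time $i\tau$ are then irrelevant. So the best rule $f_i$ uses only $B_1^{i-1}$ and the outputs in $[i\tau,i\tau+\Delta]$, and it errs with probability at most $Ke^{-\alpha\Delta}$.

Consider the test channel $Y=aX+\mathcal N(0,\sigma^2)$ with $\sigma^2=1+\rho c$. At $a=s\sigma^2$, (2) shows that its capacity is $R$, and that
$$\mathcal D(a):=\tfrac12\big[(1-a)^2A+\sigma^2-1-\ln\sigma^2\big]=\rho\gamma.$$
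Take $a$ slightly smaller, so that the capacity is some $C'<R$.

Let $p_i$ be the error probability of $f_i$ on the test channel, and let $h_2$ be the binary entropy function. The chain rule and Fano's inequality give, for every $I$,
$$I\ln2\le C'(I\tau+\Delta)+O(1)+\sum_{i\le I}h_2(p_i).$$
Letting $I\to\infty$ shows that some $p_i$ is at least a constant $p_*>0$ that does not depend on $\Delta$.

Under the test channel and given the data, the log-likelihood ratio between the two channels on the window of $f_i$ has mean at most $\Delta\mathcal D(a)+O(1)$ and variance $O(\Delta)$. Chebyshev's inequality and a change of measure give
$$Ke^{-\alpha\Delta}\ge\tfrac12p_*\exp\{-\Delta\mathcal D(a)-O(\sqrt\Delta)\}.$$
Let $\Delta\to\infty$, and then let $a\uparrow s\sigma^2$. $\square$

A guarantee for every stream implies the same guarantee for fair bits. So the exponents in Theorems 3.1 and 3.2 are optimal among all codes without feedback whenever $R\ge R_{cr}$.

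## V. Interpretations and extensions

### A. Pulse position modulation with boundedly many positions

The code of [1] is recovered by taking a table of pulses. Suppose a memoryless channel has a free input $0$ and positive transition densities. Fix a pulse word $\pi$ of cost at most $kE_b$. Use the labeling of Lemma 2.1(a), and let $\phi(m,h)$ place the pulse in the sub-slot numbered $(m,h)$, with free inputs elsewhere. Each block needs at most $Q^{1+\eta}$ sub-slots, however long the system has run.

Lemma 3.1 holds for any $\rho\in(0,1]$. With $\psi(y)=W(y|0,\dots,0)^s$, the integrals factor over the sub-slots. They give
$$\beta=\int W(y|\pi)^sW(y|0)^{1-s}dy,$$
and any two distinct entries have overlap $\beta^{(1+\rho)/\rho}$. There are at most $Q^d$ competitors, each differing from the truth in at least $(1-\varepsilon)d$ blocks. So, for every stream,
$$\Pr(\mathcal E_{j,t})\le\big(2\,Q^\rho\beta^{(1-\varepsilon)(1+\rho)}\big)^d. \tag{13}$$

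In white noise of intensity $N_0/2$, a pulse of energy $kE_b$ has $\beta=\exp\{-s(1-s)kE_b/N_0\}$. As $\varepsilon\to0$ and $k\to\infty$, the exponent per intervening bit approaches
$$\max_{0\le\rho\le1}\Big[\frac\rho{1+\rho}\frac{E_b}{N_0}-\rho\ln2\Big].$$
This is the orthogonal-coding exponent of [1]. Thus, whenever $E_b>N_0\ln2$, every smaller exponent is achieved by an explicit code with a bounded number of dimensions per bit.

### B. Capacity per unit cost

The conclusion of [1] observes that its per-unit-cost scheme has a vanishing rate in time, and asks whether feedback could repair this. For the channels of Section V-A, no feedback is needed.

Let the pulse repeat a letter $a$, of cost $b(a)>0$, exactly $\lfloor kE_b/b(a)\rfloor$ times. As $\rho\to0$, the contribution of each letter to $-(1+\rho)\rho^{-1}\ln\beta$ tends to $D(W(\cdot|a)\|W(\cdot|0))$. So (13) decays exponentially, for suitable $\rho$, $\varepsilon$ and $k$, whenever
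$$E_b\,\frac{D(W(\cdot|a)\|W(\cdot|0))}{b(a)}>\ln2.$$
Optimizing over $a$ gives Verdú's capacity per unit cost [22]. The number of channel uses per bit stays constant in time.

## VI. Conclusions and open problems

At high rates, the optimal exponent with delay needs neither an infinite random code nor infinite bandwidth. A label of bounded length and one finite table are enough.

Three limitations remain. First, the constants $R_1$ and $A_0$ have not been optimized, and the proof gives poor values. It is open whether the guarantee for every stream can be extended down to $R_{cr}$ on all channels. Second, the table and the degree of the encoder's running time grow as $\alpha$ approaches $E_r(R)$. Third, as in [1], only the encoder is efficient. We do not know how to attain the same exponent with a polynomial-time decoder.
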